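# Cross-Iteration Coded Computing Below the $m^{n/2}$ Threshold with Subquadratic Download

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cross-iteration coded computing (CICC) runs $n$ steps of a linear iteration on a real $N\times N$ matrix in one round. Each worker stores about $nN^2/m$ linear combinations of entries, and the recovery threshold is $2m^{\lceil n/2\rceil}-1$. We show that smooth schemes with linear decoders cannot improve this exponent, and we then improve it with a nonlinear decoder. For fixed $n\ge4$, large $N$ and $m\le N^{c}$, the same storage allows exact recovery from any $O(m^{0.387n}\log N)$ workers with total download $N^{2-c}$, where $c=c(n)>0$. The price is longer replies and heavier computation. For large $n$ and $m$ slightly below $N^{2/n}$, a smaller constant-factor gain in the exponent holds with replies of length $N$. Finally, for smooth schemes with a fixed block partition and near-linear download, we determine the optimal storage for $\ell<n/2$ rounds up to an absolute constant. It is lower than that of CICC by a factor of order $n/\ell$.**

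## I. Introduction

Haddadpour, Yang, Cadambe and Grover [1] showed that redundant linear storage can compress many iterations of a linear method into one communication round. They asked whether their storage and computation overheads are optimal, even among simple linear schemes. The answer depends on what the master is allowed to do. Our contributions are as follows.

- We lower the exponent of the recovery threshold from $\lceil n/2\rceil$ to $0.387n$, for fixed $n\ge 4$ and $m$ at most a small power of $N$. The scheme loses a factor $\log N$ in the threshold and uses a subquadratic download (Theorem 1).
- We prove that a smooth scheme with a linear decoder needs exponent $\lceil n/2\rceil$, whatever its linear storage and reply length (Theorem 2).
- For smooth schemes with a fixed block partition and near-linear download, we answer the question of [1]. The storage of CICC is not order-optimal, and we give a code whose storage is. Its computation is order-optimal among workers that use scheduled block matrix–vector products (Theorem 3).

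### A. Motivation: The Cost of a Single Round

The task is to compute
$$p(\mathbf A)\mathbf x+q(\mathbf A)\mathbf y,\qquad \deg p=n,\quad \deg q\le n, \tag{1}$$
for arbitrary $\mathbf A\in\mathbb R^{N\times N}$. This covers plain and accelerated gradient descent on quadratic losses.

Offline, each of $P$ workers receives at most $\mu N^2$ fixed linear forms in the entries of $\mathbf A$. The master keeps nothing about $\mathbf A$. Online, the master receives $\mathbf x,\mathbf y$ and, in each round, sends messages and collects replies. The *recovery threshold* is $K$ if any $K$ replies per round suffice. The *download* is the total number of reals in those replies. Arithmetic is exact, and our schemes work for every $P\ge K$.

CICC has $\mu=2\lceil n/2\rceil/m$ and $K=2m^{\lceil n/2\rceil}-1$. With a download of about $N^2$, the master could instead rebuild $\mathbf A$ from about $1/\mu$ workers. The question is whether a substantially smaller download forces the exponent $n/2$.

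### B. Contribution: A Smaller Exponent

Give each edge of the complete graph on $[g]=\{1,\dots,g\}$ an index $i_{vv'}\in[b]$, and form the tensor
$$\Delta_g(b)=\sum_{(i_{vv'})}\ \bigotimes_{v=1}^g \mathbf e_{(i_{vv'})_{v'\ne v}} .$$
Let $\rho_g(b)$ be its real tensor rank. The *exponent per edge* $\tau_g$ is defined by $\rho_g(b)=b^{\tau_g\binom g2+o(1)}$. It is the same over $\mathbb C$, since the two ranks differ by a factor of at most $2^g$.

We have $\tau_3=\omega/3$, where $\omega<2.81$ is the matrix multiplication exponent [9]. Christandl, Vrana and Zuiddam [8] proved that $\tau_g<0.773$ for all $g\ge4$.

**Theorem 1.** *The following one-round schemes for (1) exist, each with linear storage at most $nN^2/m$ per worker.*

*(a) For $n\ge3$ and $\delta>0$ there are $c,C>0$ such that, for all large $N$ and $1\le m\le N^c$,*
$$K\le C\,m^{\tau_n n/2+\delta}\log N$$
*is achievable with download at most $N^{2-c}$.*

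*(b) There are absolute constants $\sigma>0$ and $n_0$ such that, for fixed $n\ge n_0$, large $N$ and $m=N^{(2-\sigma)/n}$,*
$$K\le m^{(1/2-\sigma/200)n}$$
*is achievable with replies of length $N$. The download is at most $N^{2-\sigma/2}$.*

For small $\delta$, the exponent in (a) is below $0.387n$ when $n\ge4$, and below $1.41$ when $n=3$. The threshold therefore beats that of CICC once $m$ exceeds a power of $\log N$. A recent preprint of Zhou [10] reports an asymptotically optimal bound per edge. The value $\tau_n\to1/2$ would make our exponent $n/4+o(n)$, but none of our claims relies on that work.

In an ordinary matrix product, each factor shares indices only with its two neighbors. Partially transposing the running product lets every pair of factors share an index, and the resulting complete-graph contraction is cheaper to distribute. We do this so that each step changes the product only by a matrix with a short description. The master downloads these descriptions and undoes the changes.

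### C. Related Work

CICC and its precursor [2] build on the $n$-matrix codes of [3]. Later codes for matrix chains allow general partitions [4] and multivariate encodings [5]. All of them decode linearly, so Theorem 2 applies to them. Tensor rank was brought into coded matrix multiplication in [6], and Lemma 4 is a form of Lagrange coding [7].

Lemma 1 uses the polynomial method for non-rigidity of Alman and Williams [11]; see also [12]. Exchanges of index registers with a low-rank correction appear in [13, Sec. 3.1], which credits an OpenAI preprint. We claim no novelty for that device. Our contribution is to use it to rewire a matrix power and to cancel the corrections recursively. Sublinear pointer-jumping protocols [14] and induced-matching decompositions [15] suggested that such a saving might exist.

Theorem 2 uses the partial derivative method [16]. Assigning small sets of blocks to tasks, as in Theorem 3(a), is familiar from subgraph counting [17]. The exponent $\lceil n/2\rceil$ also arises for path joins in a different model [18]. Our multi-round converse uses a smooth communication model [19], a counting idea from [20], and a relative-dimension argument in the style of [21].

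Section II proves Theorem 1. Section III treats linear decoders and fixed partitions.

## II. Coding with Partial Transposes

### A. Preliminary Lemmas

Let $N=2^h$, and index rows and columns by $h$-bit strings. For $S\subseteq[h]$, the *partial transpose* $\mathsf T_S$ is the linear map on $N\times N$ matrices that exchanges the row bit and the column bit in each position of $S$.

**Lemma 1.** *For $\Sigma\subseteq[h]$ and $d\ge0$, some linear combination $\mathcal B$ of the maps $\mathsf T_S$ with $S\subseteq\Sigma$ and $|\Sigma\setminus S|\le d$ satisfies*
$$\operatorname{rank}(\mathrm{id}-\mathcal B)\le2\exp\!\big(-d^2/(2h)\big)N^2 .$$

The next lemma recovers true powers from altered products.

**Lemma 2.** *Given linear maps $\mathcal B_1,\dots,\mathcal B_n$, put $\mathbf F_0=\mathbf I$ and*
$$\mathbf Q_j=\mathbf F_{j-1}\mathbf A,\qquad \mathbf F_j=\mathcal B_j(\mathbf Q_j),\qquad \mathbf H_j=\mathbf Q_j-\mathbf F_j .$$
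*Then*
$$\mathbf A^j=\mathbf F_j+\sum_{i=1}^j\mathbf H_i\mathbf A^{j-i}. \tag{2}$$

We now specify the rewiring of $g$ consecutive factors. Put $r=\lfloor h/\binom g2\rfloor$. To each pair $v<v'$ in $[g]$, assign its own *register* of $r$ bit positions. For $u\in[r]$, *slot* $u$ consists of the $u$-th position of every register.

Let $\Sigma_j$ be the union of the registers $(v,v')$ with $v'\ge v+2$ and $j\in\{v,v'-1\}$. Given sets $S_j\subseteq\Sigma_j$ for $j\in[g]$, call a slot *intact* if it meets none of the sets $\Sigma_j\setminus S_j$.

**Lemma 3.** *Let $V$ be a set of $s$ slots, and put $M=2^{s(g-1)}$. There are linear maps $\Lambda_{V,a,v}:\mathbb R^{N\times N}\to\mathbb R^{N^2/M}$ with the following property. Whenever $S_1,\dots,S_g$ leave $V$ intact, the recursion $\mathbf Z_j=\mathsf T_{S_j}(\mathbf Z_{j-1}\mathbf X_j)$ satisfies*
$$\mathbf Z_g=\sum_{a=1}^{\rho_g(2^s)}\Psi\big(\mathbf Z_0,\Lambda_{V,a,1}\mathbf X_1,\dots,\Lambda_{V,a,g}\mathbf X_g\big)$$
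*for a multilinear map $\Psi$ that depends on $V$ and the $S_j$.*

The maps $\Lambda_{V,a,v}$ do not depend on the $S_j$. One stored encoding can therefore serve many transposition patterns.

The last lemma provides straggler tolerance. Let $\lambda_1,\dots,\lambda_R$ be the Lagrange basis polynomials for the nodes $1,\dots,R$.

**Lemma 4.** *Let $\Lambda_1,\dots,\Lambda_R$ be linear maps into a common space, and let $f_1,\dots,f_R$ be polynomial maps of degree at most $n$ from that space into another. The values of*
$$\sum_{i}\lambda_i(\zeta)\,f_i\Big(\sum_{i'}\lambda_{i'}(\zeta)\Lambda_{i'}\mathbf A\Big) \tag{3}$$
*at any $(n+1)R$ distinct points $\zeta$ determine every $f_i(\Lambda_i\mathbf A)$.*

We call each pair $(f_i,\Lambda_i)$ a *task*. Appendix A proves the four lemmas.

### B. The Distributed Algorithm

Fix $g\ge3$ and $\epsilon>0$, and define $\theta$ by $1-2\theta=2^{-\epsilon/2}$. Take $1\le s\le r/2$ and $M=2^{s(g-1)}$.

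Divide the steps into $G$ groups of size $g$, followed by $G'$ pairs, where $gG\le n\le gG+2G'$. At the $j$-th step of a group, use the map of Lemma 1 with $\Sigma=\Sigma_j$ and $d=\theta r/g$. In the pairs, use the identity map. This defines the matrices of Lemma 2.

*The corrections are short.* The matrix $\mathbf H_j$ lies in the image of $\mathrm{id}-\mathcal B_j$, which does not depend on $\mathbf A$. Since $r\ge h/g^2$, this image has dimension at most
$$2N^{2-\sigma},\qquad \sigma=\theta^2/(2g^6). \tag{4}$$
Moreover, $\mathbf H_j=0$ for $j>gG$.

*Few slot sets are needed.* Expand each $\mathcal B_j$ into partial transposes. In any resulting term, each group has at most $gd=\theta r$ slots that are not intact. A random set of $s\le r/2$ slots avoids them with probability at least $(1-2\theta)^s$.

Draw $\lceil r2^{s\epsilon/2}\rceil$ such sets independently. They all fail on a given bad set with probability at most $\exp(-r)$, and there are at most $2^r$ bad sets. Hence some family $\mathcal F$ of this size contains an intact set for every term and every group. Put
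$$R_0=|\mathcal F|\,\rho_g(2^s)=O\big(M^{\tau_g g/2+\epsilon}\log N\big),\qquad R=R_0^{G}M^{G'} . \tag{5}$$

*The products split into tasks.* We claim that, for all $j\le n$,
$$\mathbf Q_j=\sum_{i=1}^{R}\mathbf Q_{j,i}(\Lambda_i\mathbf A), \tag{6}$$
where $\Lambda_i$ is linear with at most $nN^2/M$ outputs and $\mathbf Q_{j,i}$ is a polynomial map of degree at most $n$.

An index $i$ selects some $V\in\mathcal F$ and $a\le\rho_g(2^s)$ for each group, and one of $M$ blocks for each pair. The vector $\Lambda_i\mathbf A$ has one piece for each of the first $n$ steps. At step $v$ of a group, the piece is $\Lambda_{V,a,v}\mathbf A$. In a pair, the pieces are the selected column block of $\mathbf A$ and the matching row block.

Consider one term of the full product, with an arbitrary matrix at each step. Apply Lemma 3 to the groups in turn, each time with an intact $V\in\mathcal F$, and split each pair into its $M$ block products. This writes the term as a sum over indices $i$ of multilinear functions of the corresponding pieces.

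Now take a term of $\mathbf Q_j$. Extend it to a full term by using identity matrices after step $j$, and the complete sets $\Sigma$ at all group steps from $j$ onward. The extension differs from the original by an invertible partial transpose, so the original decomposes in the same way. Adding the contributions to each $i$ proves (6). For $j\le gG$ the pairs play no role, and $R_0^G$ summands suffice.

Let $f_i$ output, for every $j\le n$:

- the vectors $\mathcal B_j(\mathbf Q_{j,i})\mathbf x$ and $\mathcal B_j(\mathbf Q_{j,i})\mathbf y$;
- the coordinates of $(\mathrm{id}-\mathcal B_j)(\mathbf Q_{j,i})$ in a fixed basis of the image of $\mathrm{id}-\mathcal B_j$.

**Algorithm 1** TransposeCICC$(\mathbf A,n,\mathbf x,\mathbf y)$

1. **[A] Offline, master:** Choose distinct $\zeta_1,\dots,\zeta_P$. Store $\sum_i\lambda_i(\zeta_w)\Lambda_i\mathbf A$ at worker $w$.
2. **[B] Online, worker $w$:** Receive $\mathbf x,\mathbf y$, and return (3) at $\zeta=\zeta_w$.
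3. **[C] Decoding, master:** From any $(n+1)R$ replies, recover the $f_i(\Lambda_i\mathbf A)$. Add them to obtain all $\mathbf F_j\mathbf x$, $\mathbf F_j\mathbf y$ and $\mathbf H_j$.
4. For $j=1,\dots,n$, compute $\mathbf A^j\mathbf x=\mathbf F_j\mathbf x+\sum_{i=1}^{j}\mathbf H_i(\mathbf A^{j-i}\mathbf x)$, and likewise $\mathbf A^j\mathbf y$.
5. Output the combination (1).

Correctness follows from (2), (6) and Lemma 4. Line 4 multiplies downloaded quantities together, and it is the only nonlinear step of the decoder.

### C. Costs: Proof of Theorem 1

For general $N$, pad with zeros to a power of two below $2N$. Take the least $s$ with $M\ge4m$. Then $M=O(m)$, and the storage is at most $nN^2/m$. Implied constants below may depend on $n$ and $\delta$.

*Part (a).* Take $g=n$, $G=1$, $G'=0$ and $\epsilon=\delta$. If $c$ is small and $N$ is large, then $m\le N^c$ implies $s\le r/2$. Equation (5) gives the stated threshold. By (4), a reply has length $O(N^{2-\sigma})$. Since $\tau_n\le1$, the download is
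$$O\big(N^{2-\sigma+c(n/2+\delta)}\log N\big),$$
which is at most $N^{2-c}$ for small $c$ and large $N$.

*Part (b).* Take $g=3$ and $\epsilon=0.04$. Then $\sigma$ in (4) is an absolute constant, and $R_0=O(m^{1.45}\log N)$. Set
$$G=\lfloor\sigma n/8\rfloor,\qquad G'=\lceil(n-3G)/2\rceil .$$
Here $s\le h/n+O(1)$, so $s\le r/2$ for large $n$ and $N$.

Cut all outputs into pieces of length $N$, and make each piece a separate task in Lemma 4. The vectors need $O(R_0^GM^{G'})$ tasks. The corrections occur only for $j\le 3G$, so they need $O(R_0^GN^{1-\sigma})$ tasks. Our choice of $m$ gives
$$N^{1-\sigma}\le m^{n/2-\sigma n/4}\le m^{G'} .$$
Therefore $K=O\big(m^{1.45G+G'}(\log N)^G\big)$, and
$$1.45G+G'\le \frac{n+1}2-\frac G{20}\le\frac n2+0.55-\frac{\sigma n}{160}.$$
This proves the threshold for large $n$ and $N$. The download is $KN\le m^{n/2}N=N^{2-\sigma/2}$. ∎

**Remark 1.** For fixed $n$, every node runs in time polynomial in $N$. However, the workers form matrix–matrix products, and $c$ and $\sigma$ are very small. Theorem 1 improves the tradeoff between storage and threshold. It does not improve running time.

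## III. Linear Decoders and Fixed Partitions

Call a scheme *smooth* if, for each fixed $\mathbf x,\mathbf y$ and responding set, every function evaluated by a node is $C^\infty$ near the execution on some matrix $\mathbf A^0$. Polynomial and rational schemes are smooth. Some regularity is necessary, since otherwise one real number could encode a whole matrix.

### A. Linear Decoding

**Theorem 2.** *Suppose a smooth one-round scheme stores $B$ linear forms per worker, and its output is linear in the replies, with coefficients independent of $\mathbf A$. If $k=\lceil n/2\rceil$ and $N\ge2k$, then*
$$K\binom{B+k-1}{k}\ge\binom Nk\binom{N-k}k .$$
*In particular, $B\le nN^2/m$ forces $K=\Omega_n(m^{\lceil n/2\rceil})$.*

*Proof.* Fix $K$ responding workers. Let $\mathcal R$ be the sum, over these workers, of the spaces of polynomials in one worker's stored forms. This space is graded and closed under directional derivatives. Its degree-$k$ part has dimension at most $K\binom{B+k-1}k$.

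Take $\mathbf x=\mathbf e_v$ and $\mathbf y=0$. Comparing Taylor terms of degree $n$ at $\mathbf A^0$ shows that $(\mathbf A^n)_{uv}\in\mathcal R$ for all $u,v$. If $n$ is even, differentiate along $\mathbf I$. In either case $(\mathbf A^{2k-1})_{uv}\in\mathcal R$.

For distinct indices $u_1,\dots,u_k,v_1,\dots,v_k$, differentiate $(\mathbf A^{2k-1})_{u_1v_k}$ with respect to $A_{v_1u_2},\dots,A_{v_{k-1}u_k}$. In a walk from $u_1$ to $v_k$, these edges cannot be first, last or adjacent. They therefore fill the even positions, and the derivative is a nonzero sum of monomials $\prod_iA_{u_iv_{\pi(i)}}$, with $\pi$ a permutation.

Different pairs of sets $(\{u_i\},\{v_i\})$ give disjoint sets of monomials. We obtain $\binom Nk\binom{N-k}k$ independent elements of degree $k$ in $\mathcal R$. ∎

### B. Optimal Storage with a Fixed Partition

Split $\mathbf A$ into an $L\times L$ array of equal blocks $\mathbf A_{ij}$. For $\gamma\in\mathcal V=\mathbb R^{L\times L}$, write $\gamma(\mathbf A)=\sum\gamma_{ij}\mathbf A_{ij}$. In *$L$-block storage*, worker $w$ holds $\gamma(\mathbf A)$ for $\gamma$ in a basis of a space $W_w$ with $\dim W_w\le\mu L^2$.

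A worker is *scheduled* if it accesses $\mathbf A$ only through products $\gamma(\mathbf A)\mathbf u$, with the sequence of $\gamma$'s fixed in advance. The vectors $\mathbf u$ may be chosen adaptively. CICC has $m$-block storage and scheduled workers.

**Theorem 3.** *Let $n>2\ell$ and $k=\lceil n/(2\ell)\rceil$.*

*(a) For every $K$ there is an $L$ such that, whenever $L\mid N$, some $\ell$-round scheme with threshold $K$ has $L$-block storage with $\mu\le14K^{-1/k}$. Its messages have length at most $3N$. Its workers are scheduled and use $O(kK^{-1/k}N^2)$ operations per round.*

*(b) Fix $n,\ell,K,L$. Consider smooth $\ell$-round schemes, possibly with nonlinear decoders, that have threshold $K$, $L$-block storage and download $o(N^{1+1/(n-1)})$. For large $N$:*

- *(i) $\mu\ge(4K)^{-1/k}$;*
- *(ii) if the workers are scheduled, one of them performs at least $(k/\mathrm e)(4K)^{-1/k}L^2$ block products in some round.*

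A block product costs $(N/L)^2$ multiplications, so both bounds match (a) up to absolute constants. CICC run for $\ell$ rounds has the same order of computation, but it has $\mu\ge2kK^{-1/k}$. Appendix B proves part (b).

*Proof of (a).* By Horner's rule in $\mathbf A^{2k}$, it suffices to compute $\sum_{j=0}^{2k}\mathbf A^j\mathbf v_j$ in one round. Here each $\mathbf v_j$ is a fixed combination of $\mathbf x$, $\mathbf y$ and the previous round's result.

Put $z=(k/\mathrm e)(K/2k)^{1/k}$. Since $k\ge2$, we have $(2k+1)/z\le5\mathrm eK^{-1/k}<14K^{-1/k}$. If $z<2k$, every worker may store all of $\mathbf A$. Otherwise put $L=\lfloor z\rfloor$ and define
$$\Phi(\mathbf Z)=\sum_{j=0}^{k}(\mathbf{AZA})^j\mathbf v_{2j}+\sum_{j=0}^{k-1}(\mathbf{AZA})^j\mathbf{AZ}\mathbf v_{2j+1}.$$
The target is $\Phi(\mathbf I)$.

Let $\Pi_T$ project onto the blocks in $T\subseteq[L]$. Then $\Phi(\Pi_T)$ is a multilinear polynomial of degree at most $k$ in the indicator vector of $T$. By Möbius inversion, $\Phi(\mathbf I)$ is a fixed linear combination of the values with $|T|\le k$. There are $R\le(\mathrm eL/k)^k\le K/2k$ such sets.

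For each of them write $\Pi_T=\mathbf E_T\mathbf E_T^{\top}$, where $\mathbf E_T$ is an $L\times k$ matrix tensored with $\mathbf I_{N/L}$. Interpolate the $\mathbf E_T$ by a polynomial $\mathbf E(\zeta)$ of degree at most $R-1$.

With $\mathbf E=\mathbf E(\zeta_w)$, worker $w$ stores $\mathbf{AE}$ and $\mathbf E^\top\mathbf A$, so $\mu=2k/L\le(2k+1)/z$. It returns $\Phi(\mathbf E\mathbf E^\top)$, computed by Horner's rule in $O(k\mu N^2)$ operations. The reply has degree at most $2k(R-1)<K$ in $\zeta_w$. Any $K$ replies therefore give all the required values. ∎

## IV. Conclusion

The exponent $\lceil n/2\rceil$ is optimal for smooth schemes with linear decoders, but a nonlinear decoder with subquadratic download can lower it by a constant factor. We have no lower bound that matches Theorem 1. It also remains open whether its gain can be combined with the low computation of Theorem 3, with numerical stability, or with the flexible recovery thresholds of [1].

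## Appendix A: Proofs of Lemmas 1–4

*Proof of Lemma 1.* The maps $\mathsf T_{\{u\}}$ are commuting involutions. Put $\mathcal D=\sum_{u\in\Sigma}(\mathrm{id}-\mathsf T_{\{u\}})/2$. On the eigenspace of $\mathcal D$ with eigenvalue $j$, the map $\mathsf T_\Sigma$ equals $(-1)^j$. Transposition of $2\times2$ matrices has eigenvalue $-1$ in one dimension out of four. So the eigenvalues of $\mathcal D$, weighted by multiplicity, follow the law $\mathrm{Bin}(|\Sigma|,1/4)$.

Let $f$ have degree at most $d$ and equal $(-1)^j$ at every integer $j$ within $d/2$ of $|\Sigma|/4$. Set $\mathcal B=f(\mathcal D)\mathsf T_\Sigma$. The map $f(\mathcal D)$ is a combination of maps $\mathsf T_U$ with $U\subseteq\Sigma$ and $|U|\le d$, and $\mathsf T_U\mathsf T_\Sigma=\mathsf T_{\Sigma\setminus U}$. Thus $\mathcal B$ has the required form. It is the identity on the eigenspaces in the interpolation range. By Hoeffding's inequality, the others have total dimension at most $2\exp(-d^2/(2h))N^2$. ∎

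*Proof of Lemma 2.* Sum the identity $\mathbf F_{i-1}\mathbf A^{j-i+1}-\mathbf F_i\mathbf A^{j-i}=\mathbf H_i\mathbf A^{j-i}$ over $i=1,\dots,j$. ∎

*Proof of Lemma 3.* An entry of $\mathbf Z_g$ is a sum of products of one entry from each factor. In each bit position, the sum identifies row and column bits of the factors in pairs, and leaves two bits for the output.

Consider a position of register $(v,v')$ in an intact slot. Just after multiplication by $\mathbf X_v$, the column bit of the running product is that of $\mathbf X_v$. If $v'=v+1$, this bit is next contracted with the row bit of $\mathbf X_{v'}$. Otherwise $\mathsf T_{S_v}$ moves it to the row index, where multiplication on the right does not affect it. It stays there until $\mathsf T_{S_{v'-1}}$ moves it back, and it is then contracted with the row bit of $\mathbf X_{v'}$.

The slots of $V$ thus give each pair $v<v'$ a shared index $i_{vv'}\in\{0,1\}^s$. Fixing the $g-1$ shared indices of $\mathbf X_v$ selects a slice $\mathbf X_v[(i_{vv'})_{v'\neq v}]$ with $N^2/M$ entries. The remaining contractions do not involve these bits. Hence, for a single multilinear map $\Psi$,
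$$\mathbf Z_g=\sum_{(i_{vv'})}\Psi\big(\mathbf Z_0,\mathbf X_1[(i_{1v'})],\dots,\mathbf X_g[(i_{gv'})]\big).$$
Take a shortest decomposition $\Delta_g(2^s)=\sum_a\bigotimes_v\phi_{a,v}$, and set $\Lambda_{V,a,v}\mathbf X=\sum_{\mathbf i}\phi_{a,v}(\mathbf i)\mathbf X[\mathbf i]$. Multilinearity gives the claim. ∎

*Proof of Lemma 4.* Expression (3) has degree at most $(n+1)(R-1)$ in $\zeta$. Its value at $\zeta=i$ is $f_i(\Lambda_i\mathbf A)$. ∎

## Appendix B: Proof of Theorem 3(b)

Call a nonempty set $J\subseteq[n]$ *gapped* if it is not of the form $[j]$. Any partition into two or more parts has a gapped part.

**Lemma 5.** *Let $\kappa=\lfloor a^{1/(n-1)}\rfloor$. For each gapped $J$, take at most $D$ multilinear forms in the $a\times a$ matrices $(X_j)_{j\in J}$. If $2^nD<a\kappa$, these forms have a common zero with $X_n\cdots X_1\mathbf e_1\ne0$.*

*Proof.* Put $\eta_j=1-(2^j-1)D/(a\kappa)>0$. For $j=1,\dots,n-1$ we choose a list of $\kappa$ values of $X_j$, maintaining two properties:

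- every form with $J\subseteq[j]$ vanishes on all choices from the lists;
- the span $U_j$ of the resulting vectors $X_j\cdots X_1\mathbf e_1$ has dimension at least $\eta_j\kappa^j$.

Start with $U_0=\mathbb R\mathbf e_1$. A gapped set with maximum $j$ has at most $j-2$ other elements. The earlier lists therefore impose at most $2^{j-1}D\kappa^{j-2}$ linear equations on $X_j$. The restrictions of the solutions to $U_{j-1}$ form a space of dimension at least
$$a\dim U_{j-1}-2^{j-1}D\kappa^{j-2}\ge a\eta_j\kappa^{j-1}>0 .$$
For $j=n$, this proves the lemma.

For $j<n$, place $\kappa$ such restrictions side by side. This gives a space of dimension at least $a\eta_j\kappa^j$, consisting of matrices with $a$ rows and at most $\kappa^j\le a$ columns. Flanders' theorem [22] states that such a space, if all its ranks are at most $\varrho$, has dimension at most $a\varrho$. Some member thus has rank at least $\eta_j\kappa^j$, and it supplies the next list. ∎

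Fix $K$ workers that respond in every round. For round $t$, define $\mathcal C_t(j)\subseteq\mathcal V^{\otimes j}$ as follows, with $\mathcal C_t(0)=\mathbb R$.

- For (i), it is $\sum_wW_w^{\otimes j}$.
- For (ii), it is the span of $\gamma_1\otimes\dots\otimes\gamma_j$ over all length-$j$ subsequences of any one worker's schedule in round $t$.

In both cases $\mathcal C_t(j)$ is spanned by product tensors, any $k$ of whose factors form an element of $\mathcal C_t(k)$.

The dimension of $\mathcal C_t(k)$ is at most $K(\mu L^2)^k$ in (i). In (ii) it is at most $K\binom bk\le K(\mathrm eb/k)^k$, where $b$ bounds the schedule lengths. Suppose the claimed bound fails. Then $\dim\mathcal C_t(k)\le L^{2k}/4$ for every $t$. Put
$$\mathcal T_t(j)=\sum_{j_1+\dots+j_t=j}\mathcal C_1(j_1)\otimes\dots\otimes\mathcal C_t(j_t),$$
with $\mathcal T_0(0)=\mathbb R$ and $\mathcal T_0(j)=0$ for $j>0$. We identify tensors with multilinear forms.

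*Step 1: Some form $\mathbf e_{i'}^\top Y_n\cdots Y_1\mathbf e_i$ lies outside $\mathcal T_\ell(n)$.*

Let $I_t$ consist of the $k$ odd positions from $(t-1)(2k-2)+1$ to $t(2k-2)+1$. These lie in $[n]$, because $n>2\ell(k-1)$. Let $\mathcal N_t$ be the space of tensors on $I_1\cup\dots\cup I_t$ whose contraction with $\mathcal C_{t'}(k)$ on $I_{t'}$ vanishes for every $t'\le t$. Set $\mathcal N_0=\mathcal V$.

Let $\nu_t$ be the dimension of $\mathcal N_t$ divided by that of its ambient space. Then $\nu_0=1$ and $\nu_1\ge3/4$. For $t\ge2$, contracting an element of $\mathcal N_{t-1}\otimes\mathcal V^{\otimes(k-1)}$ on $I_t$ gives an element of $\mathcal N_{t-2}\otimes\mathcal V^{\otimes(k-2)}$. Hence $\nu_t\ge\nu_{t-1}-\nu_{t-2}/4$. By induction, $\nu_t\ge\nu_{t-1}/2>0$.

Take a nonzero element of $\mathcal N_\ell$, and a product of matrix units at which its coefficient is nonzero. Fill all other positions of $[n]$ with matrix units that link these into a nonzero product $Y_n\cdots Y_1=\mathbf e_{i'}\mathbf e_i^\top$. Call the filled tensor $\Theta$. Its pairing with $\mathbf e_{i'}^\top Y_n\cdots Y_1\mathbf e_i$ is exactly that coefficient.

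In any summand of $\mathcal T_\ell(n)$, take the least $t$ with $j_1+\dots+j_t>t(2k-2)$. The $t$-th factor then covers $I_t$. So $\Theta$ is orthogonal to $\mathcal T_\ell(n)$, which proves the assertion.

*Step 2: Choosing directions.*

Write $\mathbb R^N=\mathbb R^L\otimes\mathbb R^{N/L}$ and put $a=\lfloor N/(L(n+1))\rfloor$. Choose isometries $\iota_0,\dots,\iota_n:\mathbb R^a\to\mathbb R^{N/L}$ with orthogonal ranges. Set
$$\mathbf x=\mathbf e_i\otimes\iota_0\mathbf e_1,\qquad \mathbf y=0,\qquad \mathbf D_j=Y_j\otimes\iota_jX_j\iota_{j-1}^\top .$$
Let $\partial_J$ denote the mixed derivative at $\mathbf A^0$ along the $\mathbf D_j$ with $j\in J$.

A *symbol* is a number in a reply or, in case (ii), an entry of a scheduled product. The schedules have bounded length under our supposition, so there are $o(N^{1+1/(n-1)})$ symbols.

Substituting matrix units for the $Y_j$ turns $\partial_J$ of a symbol into at most $L^{2n}$ forms in the $X_j$. For large $N$, Lemma 5 lets us fix the $X_j$ so that $X_n\cdots X_1\mathbf e_1\neq0$ and every gapped derivative of every symbol vanishes for all $Y_j$. The derivative $\partial_{[j]}$ of a symbol is now a tensor in $\mathcal V^{\otimes j}$.

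*Step 3: For every symbol of round $t$, this tensor lies in $\mathcal T_t(j)$.*

We use induction on $t$, noting that $\mathcal T_{t-1}(j)\subseteq\mathcal T_t(j)$.

In case (i), the symbol is a smooth function of one worker's storage and of earlier symbols. The chain rule gives a sum over partitions of $[j]$, with each part assigned to an argument. A part assigned to a stored entry must be a singleton, and it contributes a factor in $W_w$. A part assigned to a symbol must have the form $[j']$, so there is at most one such part. Every surviving term thus lies in some $\mathcal T_{t-1}(j')\otimes W_w^{\otimes(j-j')}$.

In case (ii), each vector $\mathbf u$ and each reply is a smooth function of earlier-round symbols and of the worker's own earlier products. Its gapped derivatives vanish, and its derivative $\partial_{[j]}$ is a linear combination of those of its arguments. The product rule gives
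$$\partial_{[j]}\big(\gamma(\mathbf A)\mathbf u\big)=\gamma(\mathbf A^0)\,\partial_{[j]}\mathbf u+\gamma(\mathbf D_j)\,\partial_{[j-1]}\mathbf u .$$
Each scheduled product therefore appends at most its own $\gamma$ as a last tensor factor. Induction along the schedule proves the assertion.

*Step 4: The contradiction.*

The output is a smooth function of the symbols, so $\partial_{[n]}$ of each of its entries lies in $\mathcal T_\ell(n)$. On the other hand, let $\alpha_n\ne0$ be the leading coefficient of $p$. Of all orderings of the $\mathbf D_j$, only $\mathbf D_n\cdots\mathbf D_1$ can be nonzero on $\mathbf x$. Hence
$$\partial_{[n]}\,p(\mathbf A)\mathbf x=\alpha_n\,(Y_n\cdots Y_1\mathbf e_i)\otimes(\iota_nX_n\cdots X_1\mathbf e_1).$$
The second factor is nonzero, which contradicts Step 1. ∎

## References

[1] F. Haddadpour, Y. Yang, V. Cadambe, and P. Grover, "Cross-iteration coded computing," *Allerton*, 2018.

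[2] F. Haddadpour, Y. Yang, M. Chaudhari, V. Cadambe, and P. Grover, "Straggler-resilient and communication-efficient distributed iterative linear solver," arXiv:1806.06140.

[3] S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe, and P. Grover, "On the optimal recovery threshold of coded matrix multiplication," *IEEE Trans. Inf. Theory*, 2020.

[4] X. Fan, A. Saldivia, P. Soto, and J. Li, "Coded matrix chain multiplication," *IWQoS*, 2021.

[5] J. Gómez-Vilardebò, "Multivariate polynomial codes for efficient matrix chain multiplication in distributed systems," arXiv:2601.08708.

[6] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding," *IEEE Trans. Inf. Theory*, 2020.

[7] Q. Yu et al., "Lagrange coded computing: Optimal design for resiliency, security, and privacy," *AISTATS*, 2019.

[8] M. Christandl, P. Vrana, and J. Zuiddam, "Asymptotic tensor rank of graph tensors: Beyond matrix multiplication," *Comput. Complexity*, 2019.

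[9] V. Strassen, "Gaussian elimination is not optimal," *Numer. Math.*, 1969.

[10] H. Zhou, "Asymptotic rank of weighted graph tensors via completely positive bounds," arXiv:2610.34273.

[11] J. Alman and R. Williams, "Probabilistic rank and matrix rigidity," *STOC*, 2017.

[12] J. Alman, "Kronecker products, low-depth circuits, and matrix rigidity," *STOC*, 2021.

[13] "Faster min max matrix multiplication," arXiv:2612.21213.

[14] P. Pudlák, V. Rödl, and J. Sgall, "Boolean circuits, tensor ranks, and communication complexity," *SIAM J. Comput.*, 1997.

[15] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," *STOC*, 2012.

[16] N. Nisan and A. Wigderson, "Lower bounds on arithmetic circuits via partial derivatives," *Comput. Complexity*, 1997.

[17] S. Suri and S. Vassilvitskii, "Counting triangles and the curse of the last reducer," *WWW*, 2011.

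[18] P. Beame, P. Koutris, and D. Suciu, "Communication steps for parallel query processing," *J. ACM*, 2017.

[19] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, 1980.

[20] L. Babai, A. Gál, P. Kimmel, and S. Lokam, "Communication complexity of simultaneous messages," *SIAM J. Comput.*, 2003.

[21] A. Ambainis, J. Kempe, and O. Sattath, "A quantum Lovász local lemma," *J. ACM*, 2012.

[22] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, 1962.
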